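# Sharp Limits on Smoothing Parameter Selection in the Hall–Hart Test of Regression Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much power can be gained by choosing the window of the Hall–Hart test for the equality of two regression curves. The errors are normal, the design is equispaced, and the difference of the curves is twice continuously differentiable. The signal to noise ratio $N$ diverges, at most as fast as the sample size. For the best nonrandom window we find the second term of the log type II error, with its constant. Its order is $(N\log N)^{2/3}$ if the difference has unequal values at the two ends of the domain, $(N\log N)^{1/2}$ if the values agree but the slopes do not, and $N^{1/2}$ otherwise. In the first two cases the best window asymptotically minimizes the critical value, and windows related to the golden ratio show that the bounds are sharp. In the first case we also prove a sharp lower bound of order $N^{2/3}$ for all data based windows. It is attained by a rule that preserves the size in large samples.

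**Key Words:** Continued fraction; Data based window; Hodges–Lehmann efficiency; Nonparametric test.

## 1. INTRODUCTION

A nonparametric comparison of two regression curves usually requires a smoothing parameter, and it is natural to choose it for power. Suppose that we test

$$H_0:f=g\quad vs\quad H_1:f\ne g \tag{1}$$

from the observations

$$Y_{1i}=f(i/n)+\epsilon_i,\qquad Y_{2i}=g(i/n)+\eta_i,\qquad i=1,\dots,n. \tag{2}$$

The test of Hall and Hart (1990), called HH below, sums the differences $D_i=Y_{1i}-Y_{2i}$ over a window that moves cyclically through the data. Its smoothing parameter is the relative length $p$ of the window. In this article we ask which $p$ maximizes the exact power, and how much any method of choosing $p$ can achieve.

Kulasekera and Wang (1997), called KW below, posed the problem of selecting a smoothing parameter from the data so as to maximize power and preserve size. For HH they maximize an estimate of a noncentrality parameter, and their Theorem 2.3 states that the maximizer of this parameter is estimated consistently under a fixed alternative. They leave its relation to the exact power at the level of approximations. Gao and Gijbels (2008) select shrinking bandwidths for kernel tests through Edgeworth expansions, and Spokoiny (1996) obtains optimal adaptive separation rates. These results do not rank windows whose powers all tend to one.

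Such windows can be ranked by their type II errors, following Hodges and Lehmann (1956). Zhu, Chen, Yang and Chen (2019) show that several kernel tests have the optimal first order error exponent. Harsha, Ravi and Koch (2024) find the second term, of order $\sqrt n$, for divergence tests on a finite alphabet. For HH there is a further difficulty, since a moving sum nearly annihilates every frequency $k$ for which $kp$ is close to an integer. This effect is known from the circular test of Rothman (1972). Johnstone and Raimondo (2004) determine its influence on estimation rates in boxcar deconvolution, and De Canditiis and Pensky (2006) reduce it by using several widths.

We find the second term for HH when the errors are normal, $f-g$ is twice continuously differentiable, and the signal to noise ratio $N$ diverges with $N=O(n)$. The orders are as follows, a smaller order being better.

| Behavior of $f-g$ at 0 and 1 | Best nonrandom window | Best data based window of size at most $\alpha$ |
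|---|---|---|
| Unequal values | $(N\log N)^{2/3}$ | $N^{2/3}$ |
| Equal values, unequal slopes | $(N\log N)^{1/2}$ | $N^{1/2}$ |
| Equal values and slopes | $N^{1/2}$ | $N^{1/2}$ |

We give the exact constants for all three nonrandom entries and for the entry $N^{2/3}$. To our knowledge these results are new. They imply that Theorem 2.3 of KW cannot be extended to the window that maximizes the power.

The constant in the second row comes from a Diophantine sum. Beck (2014) evaluated a version of this sum at quadratic irrationals, including the golden ratio, and Borda (2021) gives general estimates in terms of continued fractions. Related extremal properties of Fibonacci lattices are conjectured by Bilyk, Nagel and Ruohoniemi (2025). We need a sharp lower bound that is uniform in $p$, together with control of the cases of near equality, and we prove one in Lemma A.4.

Section 2 contains the assumptions and results. Two examples are given in Section 3 and a discussion in Section 4. The proofs are in the Appendix.

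## 2. LOWER BOUNDS FOR EACH TYPE OF SELECTION

Fix $0<\alpha<1/2$ and an interval $P=[p_L,p_U]$ with $0<p_L<p_U<1$. Let $P_n$ be the set of points $m/n$ in $P$. We use the following assumptions.

$\mathcal A_1$: The differences $\epsilon_i-\eta_i$ are independent $N(0,\gamma^2)$ variables, with $\gamma>0$ unknown.

$\mathcal A_2$: $f-g=\gamma(N/n)^{1/2}\mu$, where $\mu\not\equiv0$ is fixed and twice continuously differentiable on $[0,1]$.

$\mathcal A_3$: $N\to\infty$ and $N=O(n)$.

The choice $N=n$ gives a fixed alternative. For $p=m/n$ the HH statistic is

$$S(p)=\frac1{n^2s^2}\sum_{i=1}^n\Big(\sum_{l=1}^mD_{i+l}\Big)^2,\qquad s^2=\frac1{2n}\sum_{i=1}^{n-1}(D_{i+1}-D_i)^2, \tag{3}$$

where $D_{i+n}=D_i$. We use all $n$ cyclic sums, whereas the display in KW omits one. The test rejects when $S(p)$ exceeds its exact upper $\alpha$ point $c_n(p)$. The limiting null distribution is that of

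$$S_0(p)=\sum_{k\in\mathbb Z}\lambda_k(p)Z_k^2,\qquad \lambda_0(p)=p^2,\qquad\lambda_k(p)=\frac{\sin^2\pi kp}{\pi^2k^2},$$

where the $Z_k$ are independent standard normal variables. Let $c(p)$ be its upper $\alpha$ point, let $c_*=\min_Pc(p)$, and let $P_*$ be the set of minimizers.

Put $\theta_i=(N/n)^{1/2}\mu(i/n)$. We define the *loss* $L$ of a test with type II error $\beta$ by

$$\log\beta=-\tfrac12|\theta|^2+L. \tag{4}$$

Maximizing power is the same as minimizing $L$. The Neyman–Pearson test, which knows $\theta$ and $\gamma$, has $L\sim z_\alpha(N\int\mu^2)^{1/2}$. Thus no level $\alpha$ test based on the $D_i$ has a loss of smaller order than $N^{1/2}$.

### 2.1 NONRANDOM WINDOWS

Let $L_n(p)$ be the loss of the window $p$, and let $p^\circ$ minimize it over $P_n$. Thus $p^\circ$ maximizes the exact power against the given alternative. Define

$$J_0=\mu(1)-\mu(0),\qquad J_1=\mu'(1)-\mu'(0),\qquad\phi=(1+\sqrt5)/2,$$

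and

$$\Lambda(c)=\begin{cases}\dfrac32\,c^{1/3}\Big(\dfrac{J_0^2N\log N}{24\pi}\Big)^{2/3},&J_0\ne0,\\[3mm]\Big(\dfrac{c\,J_1^2N\log N}{480\sqrt5\,\log\phi}\Big)^{1/2},&J_0=0\ne J_1.\end{cases} \tag{5}$$

Write $p=[0;a_1,a_2,\dots]$ as a continued fraction with convergents $m_i/q_i$, where $q_{-1}=0$ and $q_0=1$. An irrational $p$ is called *noble* if $a_i=1$ for all large $i$, as for the golden ratio. Noble numbers are dense.

**Theorem 2.1** *Assume $\mathcal A_1$–$\mathcal A_3$ and $(J_0,J_1)\ne(0,0)$.*

*(a) Uniformly in $p\in P_n$, $L_n(p)\ge(1-o(1))\Lambda(c(p))$.*

*(b) If $p\in P$ is a fixed noble number, $p_n\in P_n$ and $|p_n-p|\le1/n$, then $L_n(p_n)\sim\Lambda(c(p))$.*

*(c) $L_n(p^\circ)\sim\Lambda(c_*)$, and the distance from $p^\circ$ to $P_*$ tends to zero.*

The set $P_*$ is determined by the null distribution alone. Hence one noble window near $P_*$ comes within a prescribed factor $1+\varepsilon$ of the smallest loss for all these alternatives. When $J_0\ne0$, the proof of (b) works for any irrational with bounded partial quotients. When $J_0=0$, the connection with the golden ratio is necessary in the following sense.

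**Theorem 2.2** *Assume $\mathcal A_1$–$\mathcal A_3$ and $J_0=0\ne J_1$. In the continued fraction of $p^\circ$, let $r$ be the last index with $q_r\le N^{1/8}$. Then $r\sim\log N/(8\log\phi)$, and the proportion of $a_1,\dots,a_r$ equal to 1 tends to one.*

For the remaining alternatives, put $\mu_k=\int_0^1\mu(x)e^{-2\pi\mathrm ikx}dx$ and

$$\Omega(p)=c(p)\sum_{k:\,\mu_k\ne0}\frac{|\mu_k|^2}{\lambda_k(p)}\in(0,\infty].$$

This is an infinite dimensional analogue of the constant of Harsha et al. (2024).

**Theorem 2.3** *Assume $\mathcal A_1$–$\mathcal A_3$ and $J_0=J_1=0$. Then $\Omega$ has a finite positive minimum $\Omega_*$ on $P$, $L_n(p^\circ)\sim(N\Omega_*)^{1/2}$, and every limit point of $p^\circ$ minimizes $\Omega$.*

**Remark 2.1** These lower bounds also apply to a window chosen from an independent pilot sample of any size. Its type II error is an average of those of nonrandom windows, so its loss is at least $L_n(p^\circ)$.

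### 2.2 KW PROCEDURE

For a fixed alternative, the criterion of KW converges to a constant multiple of

$$\Delta(p)=\int_0^1\Big(\int_t^{t+p}\mu(x)\,dx\Big)^2dt=\sum_k\lambda_k(p)|\mu_k|^2,$$

where $\mu$ is extended periodically. Their window $\hat p$ maximizes a discrete version, in which $f-g$ is replaced by a kernel estimator with bandwidth $n^{-1/5}$. We take the interval $P$ used in their simulations.

**Corollary 2.1** *Assume $\mathcal A_1$ and $\mathcal A_2$ with $N=n$, $P=[0.2,0.8]$ and $\alpha\le0.2$. If $(J_0,J_1)\ne(0,0)$ and $\int\mu\ne0$, then $\Pr(\hat p/p^\circ>1.1)\to1$.*

### 2.3 DATA BASED WINDOWS

A *selection rule* is any measurable, possibly randomized, function $\tilde p$ of the $D_i$ with values in $P_n$. Its test rejects when $S(\tilde p)>c_n(\tilde p)$.

To construct an optimal rule we use a partial sum statistic similar to those of Kulasekera (1995),

$$T=\frac1{s^2}\Big\{\frac1{n^2}\sum_{i=1}^n\Big(\sum_{l\le i}D_l\Big)^2+\frac1n\Big(\sum_{l\le n}D_l\Big)^2\Big\}.$$

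For a constant $t>0$, let $\tilde p_t$ maximize $S(p)/c_n(p)$ over $P_n$ when $T>t$, and minimize it when $T\le t$.

**Theorem 2.4** *Assume $\mathcal A_1$–$\mathcal A_3$.*

*(a) If $J_0\ne0$, then every selection rule, whatever its size and even if it depends on $\mu$, has loss*

$$L\ge(1-o(1))\,\tfrac38(2c_*)^{1/3}(J_0^2N)^{2/3}. \tag{6}$$

*(b) There is a $t$, depending only on $\alpha$ and $P$, for which $\tilde p_t$ has size at most $\alpha$ for all large $n$. This rule attains asymptotic equality in (6) if $J_0\ne0$, and has loss $O(N^{1/2})$ if $J_0=0$.*

**Remark 2.2** If $(J_0,J_1)\ne(0,0)$, the ratio of the type II error of $\tilde p_t$ to that of $p^\circ$ tends to zero. A data based window of correct size can therefore beat the best nonrandom window chosen with knowledge of $\mu$.

**Remark 2.3** KW suggest controlling the size by lowering the nominal level. This enlarges the acceptance region, so (6) still applies.

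## 3. EXAMPLES

Both examples belong to the classes of alternatives simulated by KW. We take $N=n$ and $P=[0.2,0.8]$.

### 3.1 A Linear Difference

Let $\mu(x)=x-1/2$. Then $|\mu_k|^2=(2\pi k)^{-2}$ for $k\ne0$, and $\Delta(p)=p^2(1-p)^2/12$ is largest at $p=1/2$. For even $n$, the numerator of $S(1/2)$ ignores all nonzero even frequencies. Asymptotically these carry a quarter of $|\theta|^2\sim n/12$. Taking $v$ to be this component of $\theta$ in Lemma A.1(ii) gives

$$\log\beta\ge-(1+o(1))\,n/32\qquad\text{at }p=1/2.$$

At the noble window $2-\phi=0.3819\ldots$, Theorem 2.1 gives $\log\beta\sim-n/24$. As $\beta\to0$, the window that maximizes $\Delta$ therefore needs asymptotically at least $4/3$ times as many observations.

### 3.2 A Sinusoidal Difference

Let $\mu(x)=\sin\pi x$, so that $J_0=0$ and $J_1=-2\pi$. The smallest loss of a nonrandom window is asymptotic to $0.276\ldots\times(c_*n\log n)^{1/2}$, and Theorem 2.2 describes that window. For $\alpha\le0.2$, the KW window does not estimate it consistently. The rule $\tilde p_t$ reduces the loss to order $\sqrt n$.

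## 4. CONCLUSION

Under $\mathcal A_1$–$\mathcal A_3$, the attainable order of the loss depends on how $f-g$ behaves where the cyclic window joins the two ends of the domain. If the end values differ, selection from the data improves on the best nonrandom window by a factor of order $(\log N)^{2/3}$, and by no more. The proof of Theorem 2.4 shows that a test based on $T$ alone has loss $O(N^{1/2})$. Further gains against such alternatives therefore require a change of statistic.

Our results concern the HH test with exact critical values and power near one. They do not rank windows at moderate power or cover bootstrap critical values. When $J_0\ne0$, the test that computes $\hat p$ and $S(\hat p)$ from the same data obeys (6), but we have not found its exact loss.

## 5. Appendix

By scale invariance we take $\gamma=1$, so that $D=\theta+\xi$ with $\xi\sim N(0,I)$. The letter $C$ denotes constants that do not depend on $n$ or $y$, nor on $p$ unless $p$ has been fixed.

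Write $s^2=s^2(D)=D'AD$ and $S(p)=D'Q_pD/s^2$. Then $\operatorname{tr}A\le1$ and $\|A\|\le2/n$. For $-n/2<k\le n/2$ put

$$\hat\theta_k=n^{-1/2}\sum_{l=1}^n\theta_le^{-2\pi\mathrm ikl/n},\qquad\omega_k=n|\sin(\pi k/n)|\in[\,2|k|,\pi|k|\,].$$

The matrices $Q_p$ are circulant, with eigenvalues $p^2$ at $k=0$ and $\sin^2(\pi kp)/\omega_k^2$ at $k\ne0$. These are at most $\min(1,k^{-2})$, and they converge to $\lambda_k(p)$ along any sequence $p_n\to p$. The distribution function of $S_0(p)$ is continuous and strictly increasing on $(0,\infty)$. It follows that $c$ is continuous and positive, and that $\max_{P_n}|c_n-c|\to0$.

For a nonnegative definite $Q$ and $c>0$, let $V(y)=\theta'(I+y^{-2}Q)^{-1}\theta$. Lagrange duality gives

$$R(Q,c):=\max_{v'Qv\le c}\{\theta'v-\tfrac12|v|^2\}=\tfrac12\inf_{y>0}\{cy^{-2}+V(y)\}. \tag{A1}$$

The loss of an event $E$ means $\log\Pr(E)+|\theta|^2/2$. The first lemma adapts standard estimates for shifted Gaussian balls (Kuelbs, Li and Linde 1994) to a studentized statistic.

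**Lemma A.1** *(i) If $R=R(Q,c)<n/4$, the loss of $\{D'QD\le cs^2\}$ is at most $R/(1-4R/n)$.*

*(ii) Fix $0<\varepsilon<1/2$. For all large $n$, whenever $F\subset P_n$ and $v'Q_pv\le c_n(p)$ for all $p\in F$, the loss of $\{S(p)\le c_n(p)\text{ for all }p\in F\}$ is at least $(1-2\varepsilon)(\theta'v-|v|^2/2)-C_\varepsilon$.*

*Proof.* (i) Let $\Xi=y^{-2}(Q-cA)$, and suppose that $\rho=2c/(ny^2)<1$. The probability is at most

$$Ee^{-D'\Xi D/2}=\det(I+\Xi)^{-1/2}\exp\{\tfrac12\theta'(I+\Xi)^{-1}\theta-\tfrac12|\theta|^2\}.$$

We have $I+\Xi\succeq(1-\rho)(I+y^{-2}Q)$. Also $I+\Xi\succeq I-cy^{-2}A$, so $-\log\det(I+\Xi)\le cy^{-2}/(1-\rho)$. The loss is thus at most $\{cy^{-2}+V(y)\}/\{2(1-\rho)\}$. Along a minimizing sequence in (A1), $\limsup\rho\le4R/n$.

(ii) Put $w=(1-2\varepsilon)v$ and consider the symmetric set

$$\mathcal B=\{z:\ z'Q_pz\le\varepsilon^2c_n(p)\text{ for all }p\in P_n,\ \ s(w\pm z)\ge1-\varepsilon\}.$$

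By the triangle inequality, the event contains $\{D\in w+\mathcal B\}$. By symmetry and Jensen's inequality, the latter has probability at least $e^{-|\theta-w|^2/2}\Pr(\xi\in\mathcal B)$.

Anderson's (1955) inequality says that translation cannot increase the centered Gaussian measure of a symmetric convex set. Applied to $\{s<1-\varepsilon\}$, it gives for large $n$

$$\Pr(\xi\in\mathcal B)\ge\Pr\Big(\sum_k\min(1,k^{-2})Z_k^2\le\varepsilon^2c_*/2\Big)-2\Pr(s(\xi)<1-\varepsilon).$$

The first term is a positive constant and the second tends to zero. Finally, $\theta'w-|w|^2/2\ge(1-2\varepsilon)(\theta'v-|v|^2/2)$. ∎

Put $R_n(p)=R(Q_p,c_n(p))$. By Lemma A.1, divergent lower bounds on $R_n$, and upper bounds of order $o(n)$, carry over to $L_n$ with a factor $1+o(1)$.

**Lemma A.2** *For $j=0$, and also for $j=1$ if $J_0=0$,*

$$(2\omega_k)^{2j+2}|\hat\theta_k|^2=N(J_j^2+\varepsilon_{kn}),\qquad k\ne0,$$

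*where the $\varepsilon_{kn}$ are bounded and tend to zero as $|k|\to\infty$, uniformly in $n\ge2|k|$.*

*Proof.* Let $\zeta=e^{-2\pi\mathrm ik/n}$ and $d_l=\mu(l/n)-\mu((l-1)/n)$. Then $n|1-\zeta|=2\omega_k$, and summation by parts gives

$$(1-\zeta)\sum_{l=1}^n\mu(l/n)\zeta^l=\sum_{l=1}^nd_l\zeta^l-J_0\zeta,$$

$$n(1-\zeta)\sum_{l=1}^nd_l\zeta^l=n\sum_{l=2}^n(d_l-d_{l-1})\zeta^l-n(d_n-d_1)\zeta.$$

The last right side is bounded, which proves the case $j=0$. As $n\to\infty$ it equals $n^{-1}\sum\mu''(l/n)\zeta^l-J_1\zeta+o(1)$, uniformly in $k$. If $\mu''$ is replaced by a continuously differentiable function, this normalized sum is $O(1/|k|)$ by the first identity. Uniform approximation of $\mu''$ gives the case $j=1$. ∎

The next inequality compares two functions up to terms that will telescope, a standard device in ergodic optimization (Jenkinson 2019). Set $x_*=1/\phi$ and

$$K=\frac{12}{\sqrt5\log\phi}=11.1521\ldots,\qquad\kappa=\frac{Kx_*/2-0.6}{1+x_*^2}=2.0595\ldots,\qquad\chi=6x_*-\kappa=1.6486\ldots.$$

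Let $\psi(x)=3x^2-\chi x$, and define

$$\Phi(a,x,b)=\frac{a\{a^2+5+3a(x+b)+6xb\}}{a+x+b},\qquad H_a(x)=\frac K2\log(a+x)+\psi\Big(\frac1{a+x}\Big)-\psi(x).$$

**Lemma A.3** *For integers $a\ge1$ and $x,b\in[0,1]$,*

$$\Phi(a,x,b)\ge H_a(x)+H_a(b)+(a-1)^2/10.$$

*Proof.* Put $\sigma=x+b$, $d=x-b$ and $z=a+\sigma$. Then $\Phi=a(3z^2+10-a^2-3d^2)/(2z)$.

*Case $a=1$.* With $w=z-\sqrt5$,

$$\Phi=12/\sqrt5+0.6w+(0.9w^2-1.5d^2)/z.$$

The last term is at least $-0.75d^2$. This is clear if $z\ge2$. If $z<2$, it follows from $d^2\le1$ and $0.9w^2\ge3.6(\sqrt5-2)(2-z)\ge0.75(2-z)$.

Now $w=(x-x_*)+(b-x_*)$ and $d^2\le2(x-x_*)^2+2(b-x_*)^2$. It therefore suffices to show, with $u=x-x_*$, that

$$H_1(x)\le6/\sqrt5+0.6u-1.5u^2. \tag{A2}$$

Taylor's theorem gives $\frac K2\log(1+x)\le6/\sqrt5+Kx_*u/2-Ku^2/16$. Up to a constant, $\psi(x)=\kappa u+3u^2$. The number $u'=1/(1+x)-x_*$ satisfies

$$u'=-\frac{x_*u}{1+x}=-x_*^2u+\frac{x_*^2u^2}{1+x},$$

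so $u'^2\le x_*^2u^2$ and $u'\le-x_*^2u+x_*^2u^2$. Hence

$$H_1(x)\le6/\sqrt5+0.6u+\{(\kappa+3)x_*^2-3-K/16\}u^2.$$

The coefficient in braces is less than $-1.7$, which proves (A2).

For $a\ge2$ we use $\psi\le0$ on $[0,1/2]$ to obtain

$$H_a(x)+H_a(b)\le K\log a+\{K/(2a)+\chi\}\sigma-1.5\sigma^2-1.5d^2. \tag{A3}$$

*Case $a=2$.* Since $6/z\ge4-2z/3$, we have $\Phi\ge26/3+7\sigma/3-1.5d^2$. This exceeds (A3) by at least $0.93-2.11\sigma+1.5\sigma^2>0.18$.

*Case $a\ge3$.* Here $\Phi\ge a^2+5+\sigma(2a^2-5)/(a+2)\ge a^2+5+2.6\sigma$. Also $K/(2a)<2.6$ and $\chi\sigma-1.5\sigma^2<0.46$. Using the tangent to $\log a$ at 3, the excess over (A3) is at least

$$a^2+4.54-K\log a\ge a^2-3.72a+3.44\ge(a-1)^2/10.\qquad∎$$

For $\tau=p+\mathrm iy$ define

$$G(p,y)=\sum_{k\ge1}\sum_{l\in\mathbb Z}\frac1{k^2|k\tau-l|^2},\qquad\Gamma=\frac{\pi^4K}{180}=\frac{\pi^4}{15\sqrt5\log\phi}=6.03\ldots.$$

**Lemma A.4** *There is an absolute constant $C$ such that, for $0<p<1$ and $0<y<y'\le1$,*

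$$G(p,y)-G(p,y')\ge\Gamma\log(y'/y)+\tfrac1{10}\sum(a_i-1)^2-C.$$

*The sum is over the $i\ge1$ with $y\le q_i^{-2}$ and $q_{i-1}^{-2}\le y'$. For fixed noble $p$, $G(p,y)\sim\Gamma\log(1/y)$ as $y\to0$.*

*Proof.* We may take $p$ irrational, since $G$ is continuous and a finite continued fraction can be continued with an arbitrarily large next term.

*Step 1: a reciprocity formula.* For nonreal $z$ let $\Psi(z)=\sum_{k\ge1}k^{-3}\cot\pi kz$. A classical formula of Lerch (see Berndt 1976) states that

$$\Psi(z)+z^2\Psi(1/z)=\frac{\pi^3}{90}(z^3-5z+z^{-1}).$$

It follows by summing the residues of $w\mapsto\pi w^{-3}\cot(\pi w)\cot(\pi zw)$. Put $U(z)=z^3-90\pi^{-3}\Psi(z)$, so that $U(z)+z^2U(1/z)=5z$. Since $\Psi$ has period 1, for integers $a$ we get

$$U\Big(\frac1{a+z}\Big)=-\frac{U(z)+F_a(z)}{(a+z)^2},\qquad F_a(z)=a^3+3a^2z+3az^2-5(a+z). \tag{A4}$$

The partial fraction expansion of the cotangent gives

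$$y^{-1}\operatorname{Im}U(\tau)=90\pi^{-4}G(p,y)+3p^2-y^2. \tag{A5}$$

*Step 2: iteration.* Let $\mathcal M_i(z)=(m_i+m_{i-1}z)/(q_i+q_{i-1}z)$, and put

$$\tau_i=\mathcal M_i^{-1}(\tau)=-\frac{q_i\tau-m_i}{q_{i-1}\tau-m_{i-1}},\qquad x_i=\mathcal M_i^{-1}(p),\qquad b_i=\frac{q_{i-2}}{q_{i-1}}.$$

Then $x_i,b_i\in[0,1]$, $x_{i-1}=1/(a_i+x_i)$ and $b_{i+1}=1/(a_i+b_i)$. Iterating (A4), as in the evaluation of Dedekind sums, gives

$$U(\tau)=\mathcal M_r'(\tau_r)U(\tau_r)+\sum_{i=1}^r\mathcal M_i'(\tau_i)F_{a_i}(\tau_i). \tag{A6}$$

Since $\mathcal M_i'(\tau_i)=\pm(q_{i-1}\tau-m_{i-1})^2$, each summand is a real polynomial in $\tau$ of degree at most two. Its imaginary part divided by $y$ therefore equals its derivative at $p$, which is

$$F_{a_i}'(x_i)-\frac{2F_{a_i}(x_i)}{a_i+x_i+b_i}=\Phi(a_i,x_i,b_i)+\frac52(e_i-e_{i+1}).$$

Here $e_i=(a_i+x_i-b_i)/(a_i+x_i+b_i)\in[0,1]$, and we used $e_{i+1}=(a_i-x_i+b_i)/(a_i+x_i+b_i)$.

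Take $y=q_r^{-2}$ with $r\ge1$. The bounds $1/(2q_{i+1})\le|q_ip-m_i|\le1/q_{i+1}$ give

$$|\tau_r|\le2\sqrt2,\qquad|\operatorname{Im}\tau_r|\ge1/2,\qquad|\mathcal M_r'(\tau_r)|\le2y.$$

The first term in (A6) is thus $O(y)$. By (A5), uniformly in $p$ and $r$,

$$G(p,q_r^{-2})=\frac{\pi^4}{90}\sum_{i=1}^r\Phi(a_i,x_i,b_i)+O(1). \tag{A7}$$

This also holds for $r=0$.

For noble $p$ we have $\Phi(a_i,x_i,b_i)\to12/\sqrt5$ and $\log q_r\sim r\log\phi$. Since $G$ decreases in $y$, the last assertion follows.

*Step 3: the lower bound.* Apply Lemma A.3 to (A7). The terms in $\psi$ telescope. Moreover $\prod_{i\le r}(a_i+b_i)=q_r$ and $q_r\le\prod_{i\le r}(a_i+x_i)\le2q_r$. Thus, for $r\le r'$,

$$G(p,q_{r'}^{-2})-G(p,q_r^{-2})\ge2\Gamma\log(q_{r'}/q_r)+\tfrac1{10}\sum_{r<i\le r'}(a_i-1)^2-C.$$

Use this with the first and last indices $i$ for which $q_i^{-2}\in[y,y']$, if there are any. At most two pieces of $[y,y']$ remain, each inside an interval $[q_{i+1}^{-2},q_i^{-2}]$. On such an interval the single term $(k,l)=(q_i,m_i)$ gives

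$$-v\frac{\partial}{\partial v}G(p,v)\ge2\{q_i^2v+(q_{i+1}^2v)^{-1}\}^{-2}.$$

The right side is at least $8>\Gamma$ when $4q_{i+1}^{-2}\le v\le q_i^{-2}/4$. Each piece therefore contributes at least $\Gamma$ times its logarithmic length, less $2\Gamma\log4$. ∎

Now put $\ell=\log(1/y)$ and

$$t_k(p,y)=\frac1{\pi^2k^2y^2+\sin^2\pi kp},\qquad\Sigma_j^M(p,y)=\sum_{k>M}\frac{t_k(p,y)}{(2\pi k)^{2j}}.$$

Let $\nu(p,y)$ count the $i\ge1$ with $q_i^2y\le1$ and $a_i\ne1$. Since $q_i\ge\phi^{i-1}$, we have $\nu(p,y)=O(\ell)$.

**Lemma A.5** *For fixed $M\ge0$, as $y\to0$, uniformly in $0<p<1$,*

$$2\pi y\,\Sigma_0^M\ge\ell-O(1),\qquad4\pi^4\Sigma_1^M\ge\Gamma\ell+\nu(p,y)/10-O(\log\ell).$$

*For fixed noble $p$, $2\pi y\,\Sigma_0^0\sim\ell$ and $4\pi^4\Sigma_1^0\sim\Gamma\ell$.*

*Proof.* For $|u|\le1/2$ we have $\sin^2\pi u\ge4u^2$ and $\sin^2\pi u=\pi^2u^2+O(u^4)$. Hence $\pi^2t_k=|k\tau-l|^{-2}+O(1)$ for the integer $l$ nearest to $kp$. The other integers contribute $O(1)$ to $\sum_l|k\tau-l|^{-2}$. It follows that

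$$4\pi^4\Sigma_1^0=G+O(1) \tag{A8}$$

and

$$u_k:=\sum_l\frac{e^{-\pi|k\tau-l|^2}}{\pi^2|k\tau-l|^2}=t_k+O\Big(\frac1{1+k^2y^2}\Big).$$

For $ky\ge1$ the latter holds because $u_k$ and $t_k$ are both $O((ky)^{-2})$. Thus $y\sum_{k\ge1}|u_k-t_k|=O(1)$.

*The sum $\Sigma_0$.* Let $\Theta(v)=\sum_{k,l\in\mathbb Z}\exp(-\pi v|k\tau-l|^2/y)$. The lattice $y^{-1/2}(\mathbb Z\tau+\mathbb Z)$ has covolume one and is a rotation of its dual. Poisson summation gives $\Theta(v)=v^{-1}\Theta(1/v)\ge1/v$. Also

$$\pi yu_k=\int_y^\infty\sum_l\exp(-\pi v|k\tau-l|^2/y)\,dv.$$

For $v\ge y$, the sum over $l$ is at most 2 for every integer $k$. Therefore

$$2\pi y\sum_{k>M}u_k\ge\int_y^1\{v^{-1}-2(2M+1)\}\,dv\ge\ell-4M-2.$$

For noble $p$, the numbers $|k||kp-l|$ with $k\ne0$ are bounded away from zero. Since $|k\tau-l|^2/y\ge2|k||kp-l|$, the lattices are uniformly separated for $y\le1$. Hence $\Theta(v)-1\le Ce^{-\delta v}$ for $v\ge1$ and some $\delta>0$. The functional equation now gives

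$$2\pi y\sum_{k\ge1}u_k\le\int_y^\infty(\Theta(v)-1)\,dv=\ell+O(1).$$

*The sum $\Sigma_1$.* The noble case follows from (A8) and Lemma A.4. For the lower bound, note that

$$t_{(M+1)k}\ge t_k/(M+1)^2. \tag{A9}$$

If $t_k(p,y)>\ell^2$ for some $1\le k\le M$, then $\Sigma_1^M\ge\ell^2/C$, which suffices. Otherwise take $y'=\ell^{-2}$. For $1\le k\le M$,

$$t_k(p,y)-t_k(p,y')\le\pi^2k^2y'^2\,t_k(p,y)^2\le\pi^2M^2.$$

By (A8), $4\pi^4\Sigma_1^M(p,y)\ge G(p,y)-G(p,y')-O(1)$. Apply Lemma A.4, noting that only $O(\log\ell)$ indices have $q_{i-1}<\ell$. ∎

**Proof of Theorem 2.1**

Let $j=0$ if $J_0\ne0$, and $j=1$ otherwise. The function $V$ for $Q_p$ is

$$V_n(p,y)=\frac{y^2|\hat\theta_0|^2}{y^2+p^2}+y^2\sum_{k\ne0}\frac{\omega_k^2|\hat\theta_k|^2}{y^2\omega_k^2+\sin^2\pi kp}.$$

Given $\varepsilon>0$, Lemma A.2 provides an $M$ such that

$$V_n\ge\tfrac12(1-\varepsilon)J_j^2Ny^2\Sigma_j^M-C, \tag{A10}$$

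$$V_n\le\tfrac12(1+\varepsilon)J_j^2Ny^2\Sigma_j^0+CNy^2\Big(1+\sum_{k=1}^Mt_k\Big)+C. \tag{A11}$$

Here we used $1\le\pi|k|/\omega_k\le1+Ck^2/n^2$ and $y^2t_k\le(\pi k)^{-2}$. These bounds show that replacing $\omega_k$ by $\pi|k|$, and extending the sum past $n/2$, each cost $O(N/n)=O(1)$.

Put $B=J_0^2N\log N/(12\pi)$ if $j=0$, and $B=\Gamma J_1^2N\log N/(32\pi^4)$ if $j=1$. Direct calculation gives

$$\tfrac12\min_{y>0}\{cy^{-2}+By^{j+1}\}=\Lambda(c). \tag{A12}$$

(a) Let $y_1=N^{-1/(j+3)}$. For large $n$ and all $y\le y_1$, (A10) and Lemma A.5 give $V_n(p,y)\ge(1-2\varepsilon)By^{j+1}-C$, uniformly in $p$. For $y>y_1$ we have $V_n(p,y)\ge V_n(p,y_1)$. This is at least a constant times $N^{2/(j+3)}\log N$, and so is of larger order than $\Lambda$. Part (a) follows from (A1), (A12) and Lemma A.1.

(b) Let $y$ be the minimizer in (A12) for $c=c(p)$. Then $y\asymp(N\log N)^{-1/(j+3)}$, so

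$$\ell\sim\frac{\log N}{j+3},\qquad ny\to\infty,\qquad Ny^2=o(\Lambda).$$

Replacing $p$ by $p_n$ changes $t_k^{-1/2}\ge\pi ky$ by at most $\pi k/n$. Thus $t_k(p_n,y)\sim t_k(p,y)$ uniformly in $k$. The terms with $k\le M$ are bounded because $p$ is irrational. Now (A11) and Lemma A.5 give $R_n(p_n)\le(1+o(1))\Lambda(c(p))$. Lemma A.1 and (a) complete the proof.

(c) This follows from (a), (b), the density of the noble numbers and the continuity of $c$. ∎

**Proof of Theorem 2.2**

Here $y_1=N^{-1/4}$, and $\nu(p,y)\ge\nu(p,y_1)$ for $y\le y_1$. Retaining this term of Lemma A.5 in the proof of Theorem 2.1(a) gives

$$L_n(p)\ge(1-o(1))\,\Lambda(c(p))\Big\{1+\frac{2\nu(p,y_1)}{5\Gamma\log N}\Big\}^{1/2}.$$

By Theorem 2.1(c), $\nu(p^\circ,y_1)=o(\log N)$. It remains to find $r$.

Since $R_n(p^\circ)=O(\sqrt{N\log N})$, there is a $y$ with $y^{-2}+V_n(p^\circ,y)=O(\sqrt{N\log N})$. As shown above, this forces $y\le y_1$ for large $n$. By (A10), $\Sigma_1^M(p^\circ,y)=O(\log N)$. Then (A8) and (A9) give

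$$G(p^\circ,y_1)\le G(p^\circ,y)=O(\log N).$$

We have $|q_rp^\circ-m_r|\le N^{-1/8}$, so one term of $G(p^\circ,y_1)$ is at least $N^{1/4}/(2q_r^2)$. Hence $\log q_r\sim\frac18\log N$.

Lemma A.4 with $y'=1$ gives $\sum_{i\le r}(a_i-1)^2=O(\log N)$. By the Cauchy–Schwarz inequality,

$$\sum_{i\le r}\log a_i\le\sum_{i\le r}(a_i-1)\le\Big\{\nu(p^\circ,y_1)\sum_{i\le r}(a_i-1)^2\Big\}^{1/2}=o(\log N).$$

Since $\phi^{r-1}\le q_r\le\phi^r\prod_{i\le r}a_i$, we obtain $r\sim\log N/(8\log\phi)$. ∎

**Proof of Theorem 2.3**

Two integrations by parts give $\sum k^4|\mu_k|^2<\infty$, and hence $\sum|k\mu_k|<\infty$. For $k\ne0$,

$$\int_0^1\min\{1,|\mu_k|^2/\lambda_k(p)\}\,dp\le2\pi|k\mu_k|.$$

Thus $\Omega$ is finite almost everywhere. Let $W(p)=\sum_{|k|\le M}|\mu_k|^2/(\lambda_k(p)+\delta)$. The continuous functions $cW$ increase to $\Omega$ as $M\to\infty$ and $\delta\downarrow0$. So $\Omega$ is lower semicontinuous and attains a finite positive minimum.

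Summing the Fourier series of $\mu$ over the design gives, uniformly in $k$,

$$N^{-1/2}\hat\theta_k=\sum_l\mu_{k+ln}=\mu_k+O(n^{-2}).$$

Suppose that $p^\circ\to p$ along a subsequence. For $M$ so large that $W(p)>0$, define a real vector $v$ by

$$\hat v_k=\{c(p)/W(p)\}^{1/2}\frac{\mu_k}{\lambda_k(p)+\delta},\qquad|k|\le M,$$

and $\hat v_k=0$ otherwise. Then $\lim v'Q_{p^\circ}v<c(p)$, $|v|=O(1)$ and $\theta'v\sim\{Nc(p)W(p)\}^{1/2}$. Apply Lemma A.1(ii), and let $M\to\infty$ and $\delta\to0$. This gives $\liminf N^{-1/2}L_n(p^\circ)\ge\Omega(p)^{1/2}$ along the subsequence.

Conversely, let $p$ minimize $\Omega$, and take $|p_n-p|\le1/n$ and $y\asymp N^{-1/4}$. The eigenvalues of $Q_{p_n}$ are at least $\lambda_k(p_n)$, and

$$|\lambda_k(p_n)^{1/2}-\lambda_k(p)^{1/2}|\le1/n=o(y).$$

Since $n^{-3}y^{-2}\to0$, Minkowski's inequality gives $V_n(p_n,y)\le(1+o(1))Ny^2\Omega_*/c(p)$. Optimizing $y$ in (A1) gives $R_n(p_n)\le(1+o(1))(N\Omega_*)^{1/2}$. The two bounds prove the theorem. ∎

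**Proof of Corollary 2.1**

Let $\chi^2_{1,\alpha}$ be the upper $\alpha$ point of $\chi_1^2$. Székely and Bakirov (2003) show that, for $\alpha\le0.215$, a nonnegative quadratic form in centered normal variables with mean one exceeds $\chi^2_{1,\alpha}$ with probability at most $\alpha$. Since $ES_0(p)=p$ and $S_0(p)\ge p^2Z_0^2$,

$$p^2\chi^2_{1,\alpha}\le c(p)\le p\,\chi^2_{1,\alpha}.$$

Hence $P_*\subset[0.2,\sqrt{0.2}\,]$, and Theorem 2.1 gives $\limsup p^\circ<0.448$.

On the other hand, $\Delta(1-p)-\Delta(p)=(1-2p)\mu_0^2$, so every maximizer of $\Delta$ on $P$ is at least $1/2$. The kernel estimator is consistent in average squared error. By the Cauchy–Schwarz inequality, the estimated criterion converges uniformly in probability to a positive multiple of $\Delta$. Thus $\Pr(\hat p>0.495)\to1$, and $0.495/0.448>1.1$. ∎

**Proof of Theorem 2.4**

Let $E_n$ be the event that $S(p)\le c_n(p)$ for all $p\in P_n$.

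(a) Every selection rule accepts on $E_n$. Put $h^3=2(1-\varepsilon)c_*/(J_0^2N)$, $\varrho=e^{-1/(nh)}$ and

$$w_i=\frac{J_0}2\Big(\frac Nn\Big)^{1/2}\frac{\varrho^i+\varrho^{n-i}}{1-\varrho},\qquad v_i=w_i-w_{i-1}=\frac{J_0}2\Big(\frac Nn\Big)^{1/2}(\varrho^{n-i}-\varrho^{i-1}).$$

Since $w_0=w_n$, we may extend $w$ periodically. We have $h\to0$ and $nh\to\infty$. Uniformly for $p=m/n\in P_n$, the cross products in the next sum are exponentially small in $1/h$, so

$$v'Q_pv=n^{-2}\sum_{i=1}^n(w_{i+m}-w_i)^2\sim J_0^2Nh^3/2=(1-\varepsilon)c_*.$$

Also $\theta'v\sim J_0^2Nh/2$ and $|v|^2\sim J_0^2Nh/4$. By Lemma A.1(ii), the loss of $E_n$ is at least $(3/8-o(1))J_0^2Nh$. Letting $\varepsilon\to0$ gives (6).

(b) *Size.* The rule rejects only if $T>t$ or every window rejects. Under $H_0$, $T$ is bounded in probability. The upper limit of the null probability that every window rejects is at most

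$$\alpha'=\Pr\{S_0(p_L)\ge c(p_L),\ S_0(p_U)\ge c(p_U)\},$$

where the two sums use the same $Z_k$.

The ratio $\lambda_1/\lambda_0$ is strictly decreasing. Hence $\lambda_k(p_L)/c(p_L)\ne\lambda_k(p_U)/c(p_U)$ for $k=0$ or $k=1$. With positive probability, this $Z_k^2$ lies between the two reciprocals and the other terms are so small that exactly one sum exceeds its critical value. Thus $\alpha'<\alpha$. Choose $t$ so that $\limsup\Pr(T>t)<\alpha-\alpha'$ under $H_0$.

*Power.* The rule accepts only on $E_n\cup\{T\le t\}$. Write $T=D'Q_TD/s^2$. Summation by parts and the Cauchy–Schwarz inequality give $|\theta'v|\le C(Nv'Q_Tv)^{1/2}$ for every $v$. By (A1) and Lemma A.1(i), the loss of $\{T\le t\}$ is at most $CN^{1/2}$.

To treat $E_n$, take an interval in $P$ of positive length on which $c<c_*+\varepsilon$. Let $\bar Q$ be the average of $Q_p$ over its grid points. For large $n$, $E_n$ implies $D'\bar QD\le(c_*+2\varepsilon)s^2$.

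The eigenvalue of $\bar Q$ at $k=0$ is at least $p_L^2$. The others are $\sigma_k/\omega_k^2$, where $\sigma_k$ is the average of $\sin^2\pi kp$. Summing a geometric series gives $\sigma_k=1/2+O(1/|k|)$, uniformly in $n$. For each fixed $k\ne0$, $\sigma_k$ has a positive limit. Hence the $\sigma_k$ are uniformly bounded away from zero for large $n$.

If $J_0\ne0$ and $y\asymp N^{-1/3}$, Lemma A.2 and dominated convergence give, for $\bar Q$,

$$V(y)=O(Ny^2)+\frac{Ny^2}4\sum_{k\ne0}\frac{J_0^2+\varepsilon_{kn}}{y^2\omega_k^2+\sigma_k}\sim\frac{J_0^2Ny}4\int_{-\infty}^\infty\frac{du}{\pi^2u^2+1/2}=\frac{\sqrt2}4J_0^2Ny.$$

Optimizing $y$ in (A1) and using Lemma A.1(i), the loss of $E_n$ is at most

$$(1+o(1))\,\tfrac38\{2(c_*+2\varepsilon)\}^{1/3}(J_0^2N)^{2/3}.$$

If $J_0=0$, Lemma A.2 with $j=1$ gives $V(y)=O(Ny^2)$, so the loss of $E_n$ is at most $CN^{1/2}$. The loss of a union of two events exceeds the larger of their losses by at most $\log2$. Letting $\varepsilon\to0$ in the first case completes the proof. ∎
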